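# Three Halves: The Channel Cost of Strict Linearity in Complex-valued CNNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Wang *et al.* [1] observed that a complex-valued convolutional neural network (CNN) built from widely linear filters outperforms a strictly linear one with equally many channels. We determine how large the underlying representational advantage can be. With the split ReLU activation, every widely linear network with $D$ layers of $W$ channels is reproduced exactly, on bounded inputs, by a strictly linear network with $\lceil 3D/2\rceil W$ channels. For a plain cascade, no additional filter coefficients are needed. Our main result is a matching lower bound: we exhibit widely linear networks, with input shortcuts, whose strictly linear realizations all need at least $\lceil 3D/2\rceil W-8DW^{2/3}$ channels. This holds whatever the depth, wiring, weights and filter lengths of the realization. The largest channel saving offered by wide linearity is therefore a factor of two for one layer, and tends to $3/2$ for deep and wide networks.

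## I. Introduction

Matched filtering gives a physical meaning to the convolutional layers of a neural network [2]. For complex data, a strictly linear (SL) filter acts on the signal alone, while a widely linear (WL) filter also acts on its conjugate [3]. Wang *et al.* [1] showed that the WL matched filter attains a higher output signal-to-noise ratio (SNR), twice as high in proper noise. They used this to explain why a one-layer WL network learned faster than an SL network with the same number of channels. This raises the question of how far the advantage can be pushed by deeper and wider networks.

The problem is formulated as follows. Write $t^{\pm}=\max(\pm t,0)$, and let
$$\sigma(z)=(\Re z)^+ + j(\Im z)^+$$
be the split ReLU [1], [4], applied entrywise. A *WL-Net* of depth $D$ and width $W$ maps a complex input vector $h_0$ to
$$h_l=\sigma(A_lh_{l-1}+B_lh_{l-1}^*+C_lh_0+b_l)\in\mathbb C^W,\qquad l=1,\dots,D. \tag{1}$$
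Its output is a real-affine function of $h_D$. The terms $C_lh_0$ are optional SL shortcuts from the input, as found in unrolled iterative algorithms. Without them the network is called *plain*.

An *SL-Net* with $K$ units computes $\sigma(g_1),\dots,\sigma(g_K)$ in turn, where $g_k$ is any complex-affine function of the input and of $\sigma(g_1),\dots,\sigma(g_{k-1})$. Its output is any real-affine function of the input and of all the units. This covers every feedforward wiring. Units correspond to CNN channels, as explained in Section V.

Let $K(D,W)$ be the least $K$ such that every WL-Net (1), on every bounded set of inputs, coincides with an SL-Net of at most $K$ units.

To our knowledge, this quantity has not been determined. Universality and approximation rates of SL networks are studied in [5], [6], and separations in favor of complex networks with a different activation in [7]. The closest work is that of Geuchen, Jahn and Matt [8] on the width needed for universality. Their Proposition 3.1 uses two complex neurons to supply both $z$ and $z^*$, and doubling every layer in this manner gives $K(D,W)\le 2DW$.

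In the other direction, parameter counts such as those in [9] force a factor of about $\sqrt2$ between deep cascades of equal depth and constant width. They do not force any overhead when the wiring is arbitrary. The comparison of ReLU architectures in [10] assumes that the competing network has generic weights, which we cannot assume here.

We prove that
$$\lceil 3D/2\rceil W-8DW^{2/3}\;\le\;K(D,W)\;\le\;\lceil 3D/2\rceil W. \tag{2}$$
A WL-Net of width $W$ is a real ReLU network of width $2W$, so (2) also measures the cost of emulating such real networks by complex ones.

Two classical ideas enter the lower bound. One is to simplify a circuit by restricting a few inputs. The other is that a generic matrix cannot be described by sparse and low-rank data, as in matrix rigidity [11] and transcendence degree bounds [12]. A different arithmetic independence argument yields ReLU depth bounds in [13].

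Section II gives the construction and Section III the lower bound. Section IV treats one-layer networks and the number of weights, Section V interprets the results for CNNs, and Section VI concludes.

## II. Strictly linear realization of WL-Nets

*Theorem 1*: On any bounded set of inputs, a WL-Net of depth $D$ and width $W$ coincides with an SL-Net of $D$ layers whose widths are $2W,W,2W,W,\dots$. If the WL-Net is plain, so is the SL-Net, and corresponding layers have equally many filter coefficients.

*Proof:* For odd $l$, put $\psi_l=C_lh_0+b_l$ and use the $2W$ units
$$
\begin{aligned}
a_l&=\sigma\big((A_l+B_l^*)h_{l-1}+\psi_l-jM\mathbf 1\big),\\
a_l'&=\sigma\big(-j(A_l-B_l^*)h_{l-1}-j\psi_l-jM\mathbf 1\big).
\end{aligned}\tag{3}
$$
As the inputs are bounded, a large real constant $M$ makes the imaginary parts of all these arguments negative. Moreover, $\Re(Bh^*)=\Re(B^*h)$ and $\Im(Bh^*)=-\Im(B^*h)$. Hence $a_l=\Re h_l$ and $a_l'=\Im h_l$.

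For even $l$, we have $h_{l-1}=a_{l-1}+ja_{l-1}'$, so that
$$h_l=\sigma\big((A_l+B_l)a_{l-1}+j(A_l-B_l)a_{l-1}'+C_lh_0+b_l\big), \tag{4}$$
which takes $W$ units. In both cases the pair $(A_l,B_l)$ is replaced by two matrices of the same size. The output is a real-affine function of the last layer. ∎

*Remark 1*: A doubled layer removes the conjugate from both its incoming and its outgoing connection. This is why only every second layer needs to be doubled.

## III. Lower bound on the size of SL-Nets

Put $N=DW$. The input of our example consists of $D+1$ vectors $x,u_1,\dots,u_D$, each with $W$ complex entries. In this section they are written as vectors in $\mathbb R^{2W}$, with real and imaginary parts interleaved. For real $2W\times2W$ matrices $T_1,\dots,T_D$, define
$$s_1=u_1+T_1x,\qquad s_l=u_l+T_ls_{l-1}^+\quad(2\le l\le D),\qquad y=\mathbf 1^Ts_D^+. \tag{5}$$
Every real-linear map is widely linear, so (5) is a WL-Net with $h_l=s_l^+$.

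We assume that the $4DW^2$ entries of the $T_l$ are algebraically independent over $\mathbb Q$. Almost every choice qualifies. By the Lindemann–Weierstrass theorem, so do the numbers $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, formed from distinct primes.

*Theorem 2*: An SL-Net which outputs $s_D^+$ on a neighborhood of the origin has
$$K\ge\lceil 3D/2\rceil W-8DW^{2/3}.$$
An SL-Net which outputs only the scalar $y$ there has
$$K\ge\lfloor 3D/2\rfloor W-8DW^{2/3}.$$

Theorems 1 and 2 give (2). For even $D$, a single detection statistic already incurs the full cost.

The proof rests on a trade-off. To use both rectifiers of its units on layer $l$, an SL-Net must hold the conjugates of layer $l-1$, and holding them costs about $W$ units. The difficulty is that its units need not correspond to neurons of (5). We therefore examine it at a point where few units react to any one neuron.

Fix an SL-Net with $K$ units that outputs $y$ near the origin. Set $\chi=1$ if it also outputs $s_D^+$, and $\chi=0$ otherwise. This covers both claims, since $y$ is a linear function of $s_D^+$.

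### A. Choice of a base point

Stack the layers into $u,s\in\mathbb R^{2N}$, and let
$$p=(x,s_1^+,\dots,s_{D-1}^+),\qquad T=\operatorname{diag}(T_1,\dots,T_D).$$
Then
$$u=s-Tp. \tag{6}$$
The map $(x,s)\mapsto(x,u)$ is a piecewise linear homeomorphism fixing the origin. We regard all signals as piecewise affine functions of $(x,s)$.

Take an open box around the origin on which the SL-Net is correct. Let $\Omega$ be the part of it in which the first coordinate of every $s_l$ is positive. Call the $2K$ real functions $\Re g_k,\Im g_k$ the *halves* of the SL-Net, and let $\nu(x,s)$ count those that are nonzero at $(x,s)$.

For a parameter $q>0$, choose a *base point* in $\Omega$ that maximizes
$$\nu(x,s)-q\|s\|_0,$$
where $\|s\|_0$ is the number of nonzero coordinates. A maximizer exists because this expression takes finitely many values. Let $r$ be the value of $\|s\|_0$ at the base point. Comparison with a point of $\Omega$ at which $\|s\|_0=D$ gives
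$$r\le D+2K/q. \tag{7}$$

A half is *critical* if it vanishes at the base point. The *signature* $\partial\varphi\in\mathbb C^{4W+4N}$ of a piecewise affine function $\varphi$ lists its one-sided derivatives at the base point, in both directions along each coordinate of $(x,s)$. For a vector of functions, $\partial\varphi$ is the matrix whose rows are the signatures. The map $\partial$ is linear, annihilates constants and commutes with conjugation. We need two further properties.

**(P1)** *The signatures of the $2W+4N$ coordinates of $x,s,s^+$ have integer entries, and the linear relations among them form a space of dimension at most $r$.*

Indeed, different coordinates of $(x,s)$ occupy different entries of the signature. If $s_i=0$ at the base point, then $s_i$ and $s_i^+$ have the independent pairs of derivatives $(1,-1)$ and $(1,0)$. Each of the other $r$ coordinates contributes one relation. Here and below, $s_i$ denotes a scalar coordinate of $s$, while the index $l$ refers to layers.

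**(P2)** *There is a field $\mathbb K$, generated over $\mathbb Q(j)$ by at most $P=4qN$ numbers, which contains the entries of $\partial\gamma$ and $\partial\gamma^\pm$ for all critical halves $\gamma$.*

To see this, take a small step from the base point along one coordinate. Noncritical halves stay nonzero, and every critical half with a nonzero derivative becomes nonzero. A step in $x$ does not change $\|s\|_0$, so by maximality no critical half has a nonzero derivative. A step in $s$ raises $\|s\|_0$ by at most one, so at most $q$ critical halves do. There are $4N$ directions in $s$, so the $\partial\gamma$ have at most $4qN$ nonzero entries in total. Finally, $\partial\gamma^\pm=(\partial\gamma)^\pm$ entrywise, because $\gamma$ vanishes at the base point.

### B. Local form of the SL-Net

The *type* of a unit is its number of critical halves. Let $K_0,K_1,K_2$ be the numbers of units of each type. For types 0 and 2, put $o_k=\sigma(g_k)$.

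For a unit of type 1 with critical half $\gamma$, the other half has constant sign near the base point. If that sign is negative, then $\sigma(g_k)=o_k$ with $o_k\in\{\gamma^+,j\gamma^+\}$. If it is positive, then $\sigma(g_k)=g_k+o_k$ with $o_k\in\{\gamma^-,j\gamma^-\}$.

The SL functions of $u$ are the forms $\alpha^Tu$ with $\alpha$ in
$$\mathcal A=\{\alpha\in\mathbb C^{2N}:\alpha_{2i}=j\alpha_{2i-1}\text{ for all }i\}.$$
By induction on $k$, near the base point we have
$$g_k=\alpha_k^Tu+\sum_{m<k,\ m\text{ of type }0}\mu_{km}o_m+\varphi_k,\qquad \alpha_k\in\mathcal A, \tag{8}$$
where $\varphi_k$ is a complex-affine combination of the complex entries of $x$ and of earlier $o_m$ of types 1 and 2.

For a unit of type 0, $o_m$ is locally a real-linear function of $g_m$. Substituting these functions into (8) recursively brings every $g_k$, and every $o_m$ of type 0, into the form
$$\omega^Tu+\big(\text{affine function of $x$ and of $\gamma^\pm$ for earlier critical halves }\gamma\big), \tag{9}$$
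with $\omega\in\mathbb C^{2N}$. Denote the coefficient vectors so obtained by $\omega(g_k)$ and $\omega(o_m)$. By construction,
$$\omega(g_k)=\alpha_k+\sum_m\mu_{km}\,\omega(o_m). \tag{10}$$
For a critical half $\gamma$ of $g_k$, let $\beta_\gamma\in\mathbb R^{2N}$ be the corresponding real or imaginary part of $\omega(g_k)$.

*Lemma 1*: The vectors $\beta_\gamma$ span a space of dimension at least $2N-r$.

*Proof:* Let $v\in\mathbb R^{2N}$ be orthogonal to all of them. By (9) and induction, moving $u$ in the direction $v$ with $x$ fixed changes no critical half, as long as we stay near the base point. There, the output is an affine function of $x$, $u$ and the $\gamma^\pm$. Hence $y$ is affine on every nearby segment in the direction $v$.

Consider a coordinate $s_i$, in layer $l$, that vanishes at the base point. Move to a nearby point by making all the other vanishing coordinates of $s$ slightly negative. Around this point only $s_i$ can change sign, so
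$$s_i=\ell_i^Tu+(\text{linear in }x),\qquad y=\kappa_is_i^++(\text{linear in }x,u).$$
If $l=D$, then $\kappa_i=1$. Otherwise $\kappa_i$ is the sum, over all paths from $s_i$ to layer $D$ through positive coordinates, of the product of the entries of $T$ along the path. Such a path exists by the definition of $\Omega$. Algebraic independence then gives $\kappa_i\ne0$.

Since $y$ is affine in the direction $v$, it follows that $\ell_i^Tv=0$. In block $l$, the vector $\ell_i$ is the coordinate vector of $s_i$, and in later blocks it is zero. The $2N-r$ vectors $\ell_i$ are therefore independent, and the admissible $v$ form a space of dimension at most $r$. ∎

We now define three complex vector spaces.

- $\mathcal F$ is spanned by the signatures of the $W+N$ complex inputs and of all $o_k$.
- $\mathcal S$ is spanned by the signatures of the complex entries of $x$, the $o_k$ of types 1 and 2, and the $g_k$ of type 2.
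- $\mathcal E=\{\alpha\in\mathcal A:\alpha^T\partial u\in\mathcal S\}$.

By (8), we have $\mathcal S\subseteq\mathcal F$. By (P2), the vectors spanning $\mathcal S$ have entries in $\mathbb K$. Also,
$$\dim\mathcal F\le W+N+K. \tag{11}$$

*Lemma 2*: $K\ge 2N-\dim\mathcal E-r$.

*Proof:* Consider the pairs $(\alpha,\mu)\in\mathcal A\times\mathbb C^{K_0}$ for which
$$\alpha^T\partial u+\sum_{m\text{ of type }0}\mu_m\,\partial o_m\in\mathcal S.$$
They form a space of dimension at most $\dim\mathcal E+K_0$. By (8), it contains the coefficients of every unit of type 2. By (10), the vectors $\omega(g_k)$ of these units span a complex space of dimension at most $\min(K_2,\dim\mathcal E+K_0)$. Their real and imaginary parts span a real space of at most twice that dimension.

Each unit of type 1 contributes one further $\beta_\gamma$. Lemma 1 thus yields
$$2N-r\le K_1+2\min(K_2,\dim\mathcal E+K_0)\le K+\dim\mathcal E.\qquad ∎$$

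### C. Consequences of algebraic independence

Lemma 2 shows that a small SL-Net has a large space $\mathcal E$. The next lemma will imply that if $\mathcal E$ is substantial in layer $l$, then $\mathcal F$ contains almost all real-linear functions of layer $l-1$.

Split $\mathbb C^{2N}$ into $D$ blocks of size $2W$. For a subspace $\mathcal X$, take its vectors that vanish after block $l$, and let $d_l(\mathcal X)$ be the dimension of the space formed by their $l$th blocks. Then $\sum_ld_l(\mathcal X)=\dim\mathcal X$. For a set $U$ of layers, let $\mathbb C_U$ be the space of vectors supported on the blocks in $U$.

*Lemma 3*: Let $\mathcal V\subseteq\mathbb C^{2N}$ and $\mathcal R\subseteq\mathbb C^{4W+4N}$ be spanned by vectors with entries in $\mathbb K$. For $\theta>0$, put
$$\mathcal X=\{\alpha\in\mathcal V:\alpha^T\partial u\in\mathcal R\},\qquad U=\{l:d_l(\mathcal X)\ge\theta\}.$$
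Then $\mathbb C_U$ has a subspace $\mathcal Q$ of codimension at most $P/\theta$ such that
$$w^T\partial p\in\mathcal R+\{\alpha^T\partial u:\alpha\in\mathcal V\}\qquad\text{for all }w\in\mathcal Q. \tag{12}$$

*Proof:* Extend the entries of the $T_l$ to a transcendence basis of $\mathbb C$ over $\mathbb Q$. In characteristic zero, a derivation of a field extends uniquely to any algebraic extension [14, Ch. VIII]. Hence the formal partial derivative with respect to the entry $T_{ab}$ extends to a derivation $\delta_{ab}$ of $\mathbb C$, that is, an additive map obeying the product rule.

Let $E$ range over the complex block diagonal matrices supported on the blocks in $U$, and put $\delta_E=\sum E_{ab}\delta_{ab}$. Acting entrywise, it satisfies $\delta_ET=E$.

Requiring $\delta_E$ to annihilate the generators of $\mathbb K$ imposes at most $P$ linear conditions on $E$. Let $\mathcal B$ be their solution space. For $E\in\mathcal B$, the derivation $\delta_E$ vanishes on $\mathbb K$, so it maps each of $\mathcal V$ and $\mathcal R$ into itself. For $\alpha\in\mathcal X$, equation (6) and (P1) then give
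$$(\delta_E\alpha)^T\partial u-\alpha^TE\,\partial p=\delta_E(\alpha^T\partial u)\in\mathcal R.$$
Thus (12) holds for
$$\mathcal Q=\operatorname{span}\{E^T\alpha:E\in\mathcal B,\ \alpha\in\mathcal X\}.$$

It remains to bound the dimension of
$$\mathcal Y=\{\eta\in\mathbb C_U:w^T\eta=0\text{ for all }w\in\mathcal Q\}.$$
For $\alpha\in\mathcal X$ and $\eta\in\mathcal Y$, the functional $E\mapsto\alpha^TE\eta$ vanishes on $\mathcal B$.

For each $l\in U$, choose $d_l(\mathcal X)$ vectors $\alpha$ that vanish after block $l$ and have independent $l$th blocks. Choose $d_l(\mathcal Y)$ vectors $\eta$ in the same way. The resulting $d_l(\mathcal X)d_l(\mathcal Y)$ functionals ignore the blocks of $E$ after the $l$th. On the $l$th block they are tensor products of independent vectors, and so are independent.

By triangularity, the functionals obtained for all $l\in U$ are jointly independent. As $\mathcal B$ has codimension at most $P$,
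$$\theta\dim\mathcal Y\le\sum_{l\in U}d_l(\mathcal X)\,d_l(\mathcal Y)\le P.\qquad ∎$$

### D. Proof of Theorem 2

Apply Lemma 3 with $\mathcal V=\mathcal A$ and $\mathcal R=\mathcal S$, so that $\mathcal X=\mathcal E$. Let $U$ and $\mathcal Q$ be the resulting set and space. We derive two bounds on $K$, one decreasing and one increasing in $|U|$.

*First bound.* Since $d_l(\mathcal E)\le W$, we have $\dim\mathcal E\le W|U|+D\theta$. Lemma 2 gives
$$K\ge N+W(D-|U|)-(D\theta+r). \tag{13}$$

*Second bound.* Let $\mathcal F^*$ be the complex conjugate of $\mathcal F$. We estimate both terms on the right of
$$2\dim\mathcal F=\dim(\mathcal F\cap\mathcal F^*)+\dim(\mathcal F+\mathcal F^*). \tag{14}$$

By (12), $w^T\partial p\in\mathcal F$ for $w\in\mathcal Q$. As $\partial p$ is real, $w^T\partial p\in\mathcal F\cap\mathcal F^*$ for $w\in\mathcal Q\cap\mathcal Q^*$. The latter space has codimension at most $2P/\theta$ in $\mathbb C_U$. By (P1),
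$$\dim(\mathcal F\cap\mathcal F^*)\ge2W|U|-2P/\theta-r. \tag{15}$$

Next, $\mathcal F+\mathcal F^*$ contains the signatures of the real and imaginary parts of all inputs, all $g_k$ and all $o_k$. It therefore contains the rows of $\partial u$, the signatures of the outputs, and the space $\mathcal R'$ spanned by the rows of $\partial x$ and by all $\partial\gamma^\pm$ with $\gamma$ critical.

Apply Lemma 3 again, now to $\mathbb C^{2N}$ and $\mathcal R'$ with threshold $W$. By (9), the corresponding space $\mathcal X'$ contains every $\beta_\gamma$. Lemma 1 gives
$$\sum_l\big(2W-d_l(\mathcal X')\big)\le r,$$
so at most $r/W$ layers fall below the threshold. Hence $w^T\partial p\in\mathcal F+\mathcal F^*$ for all $w$ in a subspace of $\mathbb C^{2N}$ of codimension at most $2r+P/W$.

By (6), the coordinates of $(u,p,s_D^+)$ arise from those of $(x,s,s^+)$ by an invertible linear substitution. Their signatures thus also satisfy at most $r$ independent relations, and
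$$\dim(\mathcal F+\mathcal F^*)\ge2N+(2N-2r-P/W)+2\chi W-r. \tag{16}$$
Inserting (11), (15) and (16) into (14), we obtain
$$K\ge N+W(|U|-1+\chi)-\Big(2r+\frac P\theta+\frac P{2W}\Big). \tag{17}$$

*Choice of parameters.* Put $\epsilon=W^{-1/3}$. We may assume $\epsilon<1/4$ and $K\le2N$, since otherwise the theorem is immediate. Choose $q=2/\epsilon$ and $\theta=4\epsilon W$. Then $P=8N/\epsilon$, and (7) gives $r\le(2\epsilon+\epsilon^3)N$.

The error terms subtracted in (13) and (17) are at most $(6\epsilon+\epsilon^3)N$ and $(6\epsilon+4\epsilon^2+2\epsilon^3)N$, respectively. Both are smaller than $8\epsilon N=8DW^{2/3}$.

The integers $D-|U|$ and $|U|-1+\chi$ sum to $D-1+\chi$, so one of them is at least $\lceil(D-1+\chi)/2\rceil$. Therefore
$$K\ge DW+\Big\lceil\frac{D-1+\chi}2\Big\rceil W-8DW^{2/3}.$$
The cases $\chi=1$ and $\chi=0$ are the two claims. ∎

*Remark 2*: The relative error in (2) is $O(W^{-1/3})$, uniformly in $D$. The result is asymptotic, and for deep networks the lower bound exceeds $DW$ only when $W$ is in the thousands.

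## IV. One-layer networks and the number of weights

For one layer, the depth used in [1], the answer is exact at every width. The two weight vectors of a WL matched filter are conjugates of each other [1, Remark 1], so its response to an observation $z$ has the form $\Re(f^Hz)$. One WL channel can hold two such filters, one in each of its real and imaginary parts.

*Corollary 1*: $K(1,W)=2W$.

*Proof:* Theorem 1 gives the upper bound. For the lower bound, take a basis $f_1,\dots,f_{2W}$ of $\mathbb C^{2W}$ and the WL-Net of width $W$ with output
$$y(z)=\sum_i\big(\Re(f_i^Hz)\big)^+.$$
In an SL-Net with fewer than $2W$ units, some $v\neq0$ is annihilated by the input weights of every unit. All units are then constant on the complex line $\mathbb Cv$, so the output is real-affine on it. However,
$$y(\zeta v)+y(-\zeta v)-2y(0)=\sum_i|\Re(\zeta f_i^Hv)|$$
is positive for some arbitrarily small $\zeta\in\mathbb C$. ∎

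The number of weights in Theorem 1 is also optimal to leading order.

*Corollary 2*: The least number of nonzero real parameters in an SL-Net that computes $y$ in (5) near the origin is $4DW^2+O(DW)$.

*Proof:* The construction (3)–(4) attains this count. Conversely, consider a region in which exactly one coordinate $i_l$ of each layer $s_l$ is positive and the others are negative. Writing $u_0=x$ and choosing any $i_0$, the slope of $y$ with respect to coordinate $i_l$ of $u_l$ is
$$\prod_{m>l}(T_m)_{i_mi_{m-1}}.$$
Every entry of every $T_m$ is a ratio of two such slopes. The slopes of an SL-Net are integer polynomials in its real parameters. These parameters must therefore generate a field of transcendence degree at least $4DW^2$. ∎

## V. Interpretation for complex-valued CNNs

*Remark 3*: Both bounds in (2) apply to the channels of a CNN with circular or unpadded convolutions. We allow maximum or average pooling that acts separately on real and imaginary parts.

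For the upper bound, read $A_l,B_l,C_l$ as banks of FIR filters. Equations (3)–(4) then hold tap by tap and preserve the filter lengths.

For the lower bound, view (5) as a CNN with one-tap filters, and feed it signals that are constant in time. Every channel of a competing SL CNN is then constant in time, and pooling leaves its value unchanged. A competitor with $K$ channels thus acts as an SL-Net with $K$ units, whatever its filter lengths and strides.

*Remark 4*: The equivalence in Theorem 1 extends to training. For a plain network, the filters are transformed by
$$(A,B)\mapsto\big(A+B^*,\,-j(A-B^*)\big)\quad\text{or}\quad(A,B)\mapsto\big(A+B,\,j(A-B)\big).$$
By the parallelogram law, each map is $\sqrt2$ times a real orthogonal map. A gradient step of size $\tau$ on the WL filters is therefore a step of size $2\tau$ on the SL filters, while the biases and the output layer keep the step $\tau$. In any finite run, $M$ can be chosen so large that the unused imaginary parts stay switched off. From corresponding initial weights, the two networks then compute the same function after every step of ordinary or stochastic gradient descent.

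The experiment in [1] compares three WL channels with three SL channels, which have half as many filter coefficients. Under the conventions of Remarks 3 and 4, six SL channels have the same number of coefficients as the WL network and reproduce its learning curve. This agrees with the SNR analysis in [1]. That analysis counts the noise in both components of the SL filter output, whereas the split ReLU can discard one of them.

## VI. Conclusion

We have determined, to leading order in the width, the largest number of strictly linear channels needed to reproduce a widely linear split ReLU network. Doubling every second layer always suffices, and for the networks (5) no feedforward architecture does asymptotically better. The advantage of wide linearity is thus a factor of two in channels for one layer, and a factor tending to $3/2$ for deep and wide networks. For plain cascades, it offers no saving in filter coefficients.

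Theorem 2 concerns exact representation, and its example uses strictly linear input shortcuts. We have not settled whether the factor $3/2$ is also necessary for approximate representation, or for plain cascades of constant width.
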